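# On the Square-root Lasso with Gaussian Data: Exact Solution in Polylogarithmically Many Semismooth Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point methods with semismooth Newton inner solvers need remarkably few Newton steps on regularized regression problems. The rates known for them are local, and for square-root models they assume that the solution does not overfit. In this paper, we prove a global bound without that assumption. For the square-root Lasso with $N$ Gaussian observations and a proportional number of features, a proximal point semismooth Newton algorithm started at zero finds the exact solution in $(\log N)^{O(1)}$ Newton steps, with probability tending to one. No sparsity of the signal is required. The overfitting regime includes basis pursuit, a dense linear program whose optimal basis has condition number at least of order $N/\log N$. This program is therefore solved exactly by polylogarithmically many linear systems, whereas the previous bounds known to us are polynomial in $N$.

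## 1. Introduction

Consider observations from the linear model
$$Y=X\beta_0+\sigma\epsilon,\qquad X\in\mathbb R^{N\times n},\tag{1}$$
and the square-root Lasso of Belloni et al. (2011),
$$\min_{\beta\in\mathbb R^n}\ \{\|Y-X\beta\|+\lambda\|\beta\|_1\}.\tag{2}$$
Its parameter $\lambda$ can be chosen without knowing $\sigma$, and it determines the radius of an equivalent distributionally robust least-squares problem (Blanchet et al., 2019; Chu et al., 2022).

Building on Li et al. (2018) and Tang et al. (2020), Chu et al. (2022) designed a proximal point dual semismooth Newton algorithm (PPDNA) for square-root models. In their experiments it never needs more than a few hundred Newton steps, while the alternating direction method of multipliers (ADMM) often needs tens of thousands of iterations. Their theory gives convergence, together with a local superlinear rate for a subproblem whose residual is nonzero. It leaves two questions open. How does the total number of Newton steps grow with the dimension? And what happens when the solution overfits, that is, when $X\beta=Y$? Solvers of this kind remain under active development; see, for example, arXiv:2612.44569 and arXiv:2612.48495.

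Under overfitting, (2) becomes the linear program $\min\{\|\beta\|_1\mid X\beta=Y\}$, known as basis pursuit. When $n$ is proportional to $N$, the bounds for interior point methods are of order $\sqrt N$ Newton steps, up to logarithms (Renegar, 1988; Lee and Sidford, 2014). Probabilistic analyses also give polynomial counts, both for these methods (Ye, 1994; Anstreicher et al., 1999) and for restarted first order methods (Xiong, 2025). The much smaller counts anticipated by Mizuno et al. (1993) rest on a heuristic assumption about the iterates. Fast global rates are known for gradient methods on random designs (Agarwal et al., 2012; Oymak et al., 2018), but they require a structured signal and hold down to the statistical error.

We answer both questions for Gaussian data and a variant of PPDNA. Throughout, $X$ and $\epsilon$ have independent standard normal entries, and for a fixed $K\ge 2$,
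$$N/K\le n\le KN,\qquad 1/K\le\lambda,\sigma\le K,\qquad \|\beta_0\|\le K.\tag{3}$$
Our main result, Theorem 10, states that **the algorithm returns the exact solution of (2) after $(\log N)^{O(1)}$ Newton steps, with probability $1-O(1/\log N)$.** It covers solutions that overfit, solutions that do not, and the transition between them. In particular, Gaussian basis pursuit can be solved exactly in polylogarithmic parallel time (Corollary 11). The exponent of the logarithm is absolute but large, and we have not optimized it.

The proof matches two scales. With proximal parameter $\gamma$, any set of about $\gamma N/\log N$ coordinates is almost decoupled in the Newton system at the optimal active set. As a result, unit Newton steps converge whenever the error per coordinate is below $\gamma$ by a logarithmic factor. In the other direction, an error of size $\delta$ per coordinate is resisted by about $\delta N$ nearly active constraints. This yields an error bound that is just strong enough to let us halve $\gamma$ after polylogarithmically many iterations.

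Several ingredients have precedents. The outer iteration is the proximal method of multipliers (Rockafellar, 1976), which Li et al. (2020) combined with semismooth Newton steps for linear programming. Unit steps amount to a primal-dual active set method. That method converges globally for M-matrices and their small perturbations (Hintermüller et al., 2002), but can cycle in general (Ben Gharbia and Gilbert, 2012). Section 3 uses a Kac–Rice change of variables, in the spirit of Zhou (2014) and Asgari et al. (2025). The Gaussian vector that appears there is familiar from the convex Gaussian min-max theorem (Thrampoulidis et al., 2014; Miolane and Montanari, 2021). Proposition 5 is a uniform form of an isotropic local law (Bloemendal et al., 2014), and the fields of Section 5 are modeled on the cavity fields of statistical physics.

Section 2 describes the algorithm. Sections 3 and 4 contain all the probabilistic arguments. Sections 5 and 6 analyze the inner and outer iterations, and Section 7 concludes.

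**Notation.** We put $\ell:=\log N$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$, and $N$ is large in terms of $K$. "With high probability" (w.h.p.) means with probability $1-O(N^{-10})$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_{(k)}:=\max_{|S|\le k}\|x_S\|$. We write $A_S$ for the columns of $A$ indexed by $S$, $\Pi_H$ for the orthogonal projection onto $H$, and $\varphi_n$ for the standard normal density on $\mathbb R^n$. Subvectors are padded with zeros when needed. The map $\mathtt{soft}$ is soft thresholding at level $\lambda$. For restricted isometry, the Hanson–Wright and Chevet inequalities, symmetrization and contraction, see Vershynin (2018).

## 2. A Proximal Point Semismooth Newton Algorithm for the Square-root Lasso

### 2.1 Optimality Conditions

Put $A:=X/\sqrt N$, and from now on multiply $\beta$ and $\beta_0$ by $\sqrt N$. Then $\|\beta_0\|\le K\sqrt N$, and (2) becomes
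$$\min_\beta\ \{\sqrt N\|Y-A\beta\|+\lambda\|\beta\|_1\}.\tag{4}$$
The graph $\Gamma$ of $\lambda\,\partial|\cdot|$ consists of the three pieces
$$\Gamma_{-1}=(-\infty,0]\times\{-\lambda\},\qquad\Gamma_0=\{0\}\times[-\lambda,\lambda],\qquad\Gamma_1=[0,\infty)\times\{\lambda\}.$$
Let $\mathcal B:=\{u\in\mathbb R^N\mid\|u\|\le\sqrt N\}$. We call $(u,\nu)$ *complementary* if $u\in\mathcal B$, $\nu\ge0$ and $\nu(\sqrt N-\|u\|)=0$. The primal-dual solutions $z=(\beta,u)$ of (4) are the zeros of the maximal monotone operator
$$\mathcal T(z):=\{(v-A^Tu,\ A\beta-Y+\nu u)\mid(\beta_i,v_i)\in\Gamma\ \forall i,\ (u,\nu)\text{ complementary}\}.\tag{5}$$
Two complementary pairs with midpoint $(\tilde u,\tilde\nu)$ satisfy
$$\nu u-\nu'u'=\tilde\nu(u-u')+(\nu-\nu')\tilde u,\qquad(\nu-\nu')\langle\tilde u,u-u'\rangle\ge0.\tag{6}$$

**Proposition 1.** *Almost surely, $\mathcal T$ has a unique zero $z^*=(\beta^*,u^*)$. Let $\nu^*$ be its multiplier, and put $v^*:=A^Tu^*$, $s^*:=\mathtt{sign}(\beta^*)$, $B:=\mathtt{supp}(\beta^*)$ and $b:=|B|$. One of the following holds:*

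- *(N) no overfitting: $\nu^*>0$, $b\le N-1$ and $\|u^*\|=\sqrt N$;*
- *(O) overfitting: $\nu^*=0$, $b=N$ and $0<\|u^*\|<\sqrt N$.*

**Proof.** Almost surely the data are generic in the following sense. Any $N$ or fewer columns are independent, and $Y$ is not in the span of fewer than $N$ columns. For a sign vector $s$, the system $A_S^Tu=\lambda s$ has no solution if $|S|>N$, and no solution of norm $\sqrt N$ if $|S|=N$.

Suppose some solution has zero residual. Its support has size $N$ and determines $u^*$, with $\|u^*\|<\sqrt N$. Every solution then has zero residual and is supported in the same set, so it is unique.

Otherwise, $u^*$ is determined by any optimal residual and has norm $\sqrt N$. Hence $S=\{i\mid|v_i^*|=\lambda\}$ has fewer than $N$ elements. In $Y=A_S\beta_S+\nu u^*$ we must have $u^*\notin\mathtt{Range}(A_S)$, so $(\beta,\nu)$ is unique. ∎

The sign pattern determines the solution in closed form. In case (O), $\beta_B^*=A_B^{-1}Y$ and $u^*=\lambda A_B^{-T}s_B^*$. In case (N), $u^*=\lambda(A_B^\dagger)^Ts_B^*+(I-A_BA_B^\dagger)Y/\nu^*$, where $\nu^*>0$ is fixed by $\|u^*\|=\sqrt N$, and $\beta_B^*=A_B^\dagger(Y-\nu^*u^*)$. Any pattern can thus be tested by evaluating these formulas and checking (5).

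### 2.2 The Algorithm

Given a center $z^c=(\beta^c,u^c)$ and $\gamma>0$, the proximal point $\bar z$ solves $0\in\mathcal T(z)+\gamma(z-z^c)$. This means that $(\beta_i,v_i)\in\Gamma$ for all $i$ and
$$v-A^Tu+\gamma(\beta-\beta^c)=0,\quad A\beta-Y+\nu u+\gamma(u-u^c)=0,\quad(u,\nu)\text{ complementary}.\tag{7}$$
Eliminating $\beta=\gamma^{-1}\mathtt{soft}(\gamma\beta^c+A^Tu)$ shows that $\bar u$ minimizes over $\mathcal B$ the piecewise quadratic function
$$\Psi(u):=\frac1{2\gamma}\|\mathtt{soft}(\gamma\beta^c+A^Tu)\|^2-\langle Y,u\rangle+\frac\gamma2\|u-u^c\|^2.\tag{8}$$
The quadratic piece that corresponds to a pattern $s\in\{-1,0,1\}^n$ with support $S$ is
$$\Psi_s(u):=\frac1{2\gamma}\|(\gamma\beta^c+A^Tu-\lambda s)_S\|^2-\langle Y,u\rangle+\frac\gamma2\|u-u^c\|^2.\tag{9}$$
A *Newton step* minimizes $\Psi_s$ over $\mathcal B$. It requires a spectral decomposition of the generalized Hessian $\gamma^{-1}A_SA_S^T+\gamma I$ and the solution of a scalar equation for $\nu$. If the ball is inactive, it is a single linear system. We assume exact arithmetic.

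**Algorithm 1** (proximal point algorithm for (4))

Initialize $z^c=0$, $s=0$ and $\gamma=\gamma_0:=4(2+\sqrt{n/N})$. Repeat the following steps.

- **Step 1.** Replace $(z^c,s)$ by the output of Algorithm 2.
- **Step 2.** If $s$ passes the optimality test, return the corresponding solution.
- **Step 3.** If $\lceil\ell^{25}\rceil$ iterations have used the current $\gamma$, and $\gamma\ge2\ell^{10}/N$, then halve $\gamma$.

**Algorithm 2** (semismooth Newton method for (8))

Initialize $s^0=s$. For $j=0,\dots,J:=\lceil10\ell\rceil$, perform the following steps.

- **Step 1.** Compute $u^j=\arg\min_{\mathcal B}\Psi_{s^j}$. Set $\beta^j=\gamma^{-1}(\gamma\beta^c+A^Tu^j-\lambda s^j)$ on the support of $s^j$, and $\beta^j_i=0$ elsewhere.
- **Step 2.** Set $s^{j+1}=\mathtt{sign}(\mathtt{soft}(\gamma\beta^c+A^Tu^j))$.

Output $(\beta^J,u^J)$ and $s^J$.

Step 1 of Algorithm 2 finds the unique solution of (7) for which each $(\beta_i,v_i)$ lies on the line containing $\Gamma_{s_i^j}$.

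The method differs from PPDNA in three ways. The second proximal term acts on $u$ instead of the residual, which keeps the Hessian nonsingular under overfitting. The ball is not linearized. Finally, the steps have unit length and start from the previous pattern.

## 3. Distribution of the Optimal Solution

The active set depends on the data, so we first determine how much randomness remains once the solution is known. Define
$$\hat u:=\frac{u^*}{\|u^*\|},\quad q:=X^T\hat u,\quad t:=\frac{\lambda\sqrt N}{\|u^*\|},\quad\rho:=\sqrt N\nu^*,\quad w:=\frac{\beta^*-\beta_0}{\sqrt N},\quad a:=\sqrt{\sigma^2+\|w\|^2}.$$
Then $q=(t/\lambda)v^*$, so $q_B=ts_B^*$ and $\|q\|_\infty\le t$.

In case (N) we have $t=\lambda$, and we put $\theta:=\rho$ and $H:=\mathbb R^B$. In case (O) we have $\rho=0$, and we put $\theta:=t$ and $H:=\mathbb R^B\cap(s^*)^\perp$. Let the columns of $Q$ be an orthonormal basis of $\hat u^\perp$, chosen smoothly in $\hat u$ off a null set. With $Z:=Q^TX$,
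$$X=\hat uq^T+QZ,\qquad\sigma\epsilon=Xw+\rho\hat u.\tag{10}$$

**Proposition 2.** *For each value of $s^*$, the joint density of $(w_B,q_{B^c},\theta)$ on the set allowed by the optimality conditions is*
$$\frac{c_N}{\sigma}\,\varphi_n(q)\,\varphi_1\Big(\frac{\rho+\langle q,w\rangle}\sigma\Big)\,a^{1-N}\Big(1-\frac{\|\Pi_Hw\|^2}{a^2}\Big)\Lambda.\tag{11}$$
*Here $c_N=(N-1)!\,|\mathbb S^{N-1}|(2\pi)^{(1-N)/2}$, while $\Lambda=\rho^{N-1-b}/(N-1-b)!$ in case (N) and $\Lambda=Nt$ in case (O).*

*Given these variables and $\hat u$, the law of $Z$ is that of $N-1$ independent $\mathcal N(0,I-ww^T/a^2)$ rows, reweighted by the determinant of the Gram matrix of $Z|_H$.*

**Proof.** Every admissible value of $(s^*,w_B,q_{B^c},\theta,\hat u,Z)$ gives, through (10), data for which it describes the solution. By Proposition 1 this map is bijective up to null sets. We compute its Jacobian.

Write $d\hat u=Q\alpha$. Then $Q^TdX$ equals $dZ$ plus terms linear in $\alpha$, and
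$$dX^T\hat u=dq-Z^T\alpha,\qquad\sigma\,d\epsilon-dX\,w=X_B\,dw_B+\hat u\,d\rho+\rho Q\alpha.$$
After eliminating $dZ$ and $dq_{B^c}$, the Jacobian is $\sigma^{-N}$ times that of
$$(\alpha,dw_B,d\theta)\mapsto\big(s_B^*\,dt-Z_B^T\alpha,\ \ t\langle s_B^*,dw_B\rangle+d\rho,\ \ Z_B\,dw_B+\rho\alpha\big).$$
In case (N), $dt=0$, and the absolute determinant is $\rho^{N-1-b}\det(Z_B^TZ_B)$. In case (O), $\rho=d\rho=0$, and it is $t\det[s_B^*,Z_B^T]^2$, which is $Nt$ times the Gram determinant of $Z|_H$.

Next,
$$\|X\|_F^2+\|\epsilon\|^2=\|q\|^2+\sigma^{-2}(\rho+\langle q,w\rangle)^2+\|Z\|_F^2+\sigma^{-2}\|Zw\|^2.$$
This gives the conditional law of $Z$. Its Gaussian normalization contributes $(\sigma/a)^{N-1}$. The unweighted mean of the Gram determinant is
$$\frac{(N-1)!}{(N-1-\dim H)!}\Big(1-\frac{\|\Pi_Hw\|^2}{a^2}\Big).$$
Integrating over $\hat u$ yields (11). ∎

Multiplying a Wishart density by the determinant adds two degrees of freedom. So the Gram matrix of $Z|_H$ is conditionally Wishart with $N+1$ degrees of freedom, and its scale matrix lies between $(\sigma/a)^2I$ and $I$.

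We use two results on standard Gaussian matrices. For an $N'\times b'$ matrix with $N'\ge b'$, Rudelson and Vershynin (2009) proved that
$$\mathbb P\big(s_{\min}\le\tau(\sqrt{N'}-\sqrt{b'-1})\big)\le(C\tau)^{N'-b'+1}+e^{-cN'}.\tag{12}$$
For an $N'\times N'$ matrix, the $j$th smallest singular value is at most $Cj/\sqrt{N'}$ with probability at least $1-Ce^{-cj}$ (Szarek, 1991).

Put $\omega:=(N-b)/N$, and define the *margins*
$$m_i:=|\beta_i^*|\quad(i\in B),\qquad m_i:=\lambda-|v_i^*|\quad(i\notin B).$$

**Proposition 3.** *The following hold w.h.p.*

*(a) $\|A\|\le\gamma_0/4$, $\|z^*\|\le C\sqrt N$, and $a,t,\nu^*\le C$. In particular, $\|u^*\|\ge c\sqrt N$.*

*(b) For $C\ell/N\le\delta\le c$, at most $C\delta N$ indices have $m_i\le\delta$. Each of $B$ and $B^c$ contains at least $c\delta N$ indices with $m_i\le\delta$ and $|\beta_{0i}|\le C$. In particular, $b\ge cN$.*

*(c) $\|w\|_\infty\le C\sqrt{\ell/N}$, and the distance from $w_B$ to $\mathrm{span}(s^*)$ is at least $c$.*

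*(d) $\nu^*+\ell/N\asymp\omega+\ell/N$.*

*(e) For $C\ell\le j\le b$, the $j$th smallest singular value of $A_B$ satisfies $\varsigma_j\asymp\omega+j/N$. Moreover, $\|Zp\|\ge c\sqrt N\|p\|$ for all $p\in\mathrm{span}(s^*,w_B)$.*

**Proof.** (a) The bounds on $\|A\|$ and $\|Y\|\le C\sqrt N$ are standard. Comparison with $\beta=0$ gives $\rho\le\|Y\|$ and $\|\beta^*\|_1\le CN$. Restricted isometry of order $cN$ gives $\|\beta\|\le C(\|A\beta\|+\|\beta\|_1/\sqrt N)$ for all $\beta$. Hence $\|\beta^*\|\le C\sqrt N$. In case (O), $t\sqrt N=\|q_B\|\le\|X\|$.

(b)–(d) Restrict to $a,t,\nu^*\le C$, and put $g:=q+\sqrt Nw/a$. Fix the case and $\theta$. The map $(s^*,w_B,q_{B^c})\mapsto g$ is injective, because $q\in t\,\partial\|\beta^*\|_1$ and $w/a$ is the gradient of a strictly convex function. Its Jacobian is
$$\mathcal J=(\sqrt N/a)^b\,(1-\|w_B\|^2/a^2).$$
With $\pi:=\sqrt N\rho/a$, expanding the squares gives
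$$\varphi_n(q)\,\varphi_1\Big(\frac{\rho+\langle q,w\rangle}\sigma\Big)=\varphi_n(g)\,\varphi_1\Big(\frac{\rho+\langle q,w\rangle}\sigma-\frac{\sqrt N\sigma}a\Big)e^{N/2-\pi}.$$
Stirling's formula gives $c_Ne^{N/2}\le CN^{N/2}$. Thus (11) is at most $CN\varphi_n(g)\mathcal J$ in case (O). In case (N) it is at most
$$C\sqrt N\,\varphi_n(g)\,\mathcal J\cdot\frac{e^{-\pi}\pi^{N-1-b}}{(N-1-b)!}.$$
The range of $\theta$ has length $O(1)$ in the first case and $O(\sqrt N)$ in the second. So, for any measurable family of sets $\mathcal A_t$,
$$\mathbb P(g\in\mathcal A_t,\ a,t,\nu^*\le C)\le CN\sup_{\lambda\le t\le C}\int_{\mathcal A_t}\varphi_n.\tag{13}$$
For the same reason, the Poisson probability above exceeds $N^{-12}$ w.h.p. in case (N). By the Poisson tail bounds, this forces $\pi+\ell\asymp N-b+\ell$. Since $\pi=N\nu^*/a$, (d) follows. In case (O) it is trivial.

For (b), observe that $|g_i+\beta_{0i}/a|-t$ equals $m_i/a$ on $B$ and $-tm_i/\lambda$ on $B^c$. At least $n/2$ indices satisfy $|\beta_{0i}|\le C$. For standard normal $g$ and fixed $a,t,\delta$, the counts in (b) are therefore sums of independent indicators with means of order $\delta N$. Apply Chernoff's bound for dyadic $\delta$ and for $a$ in a grid of mesh $N^{-2}$, slightly enlarging or shrinking the intervals. Rounding $a$ moves each threshold by only $O(N^{-3/2})$. Now (13) proves (b).

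For (c), (13) shows that w.h.p. $\|g\|_\infty\le C\sqrt\ell$, and that every interval of length $\delta\ge C\ell/N$ contains at most $C\delta N$ of the $g_i$. The first property bounds $w=a(g-q)/\sqrt N$. The second, together with $b\ge cN$, gives $\min_\tau\|g_B-\tau s_B^*\|\ge c\sqrt N$.

(e) The singular values of $Z|_H$ are comparable to those of an $(N+1)\times\dim H$ standard Gaussian matrix. For the lower bound, delete $j-1$ columns and use (12). For the upper bound, complete the matrix to a square one and use Szarek's estimate. Both comparisons follow from interlacing. Passing to $\sqrt NA_B$ adds one row and at most one column, which shifts indices by at most two.

In case (N), the last claim follows from a two-dimensional Wishart marginal. In case (O), the Wishart law controls $Z\Pi_Hw$. Given $Z|_H$, the vector $Zs^*/\sqrt b$ is Gaussian with covariance at least $cI$. Its distance from the line through $Z\Pi_Hw$ is thus at least $c\sqrt N$ w.h.p. Together with $\|Z\|\le C\sqrt N$, this proves the claim. ∎

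The next estimates are needed only for exact termination.

**Proposition 4.** *With probability $1-O(1/\ell)$, we have $\min_im_i\ge1/(\ell^2N)$, and*

- *in case (N), $\nu^*\ge1/(\ell N)$ and $s_{\min}(Q^TA_B)\ge c\omega/\ell$;*
- *in case (O), $N-\|u^*\|^2\ge c/\ell$ and $s_{\min}(A_B)\ge c/(\ell N)$.*

**Proof.** Consider the region where $a,t,\nu^*\le C$ and $\|w\|_\infty\le C\sqrt{\ell/N}$. There the logarithm of (11) has derivative $O(\sqrt\ell)$ in each $\beta_i^*$, $i\in B$, and in each $q_i$, $i\notin B$. Its derivative in $\nu^*$ in case (N), or in $t$ in case (O), is at least $-CN$.

Translate the event $\{m_i\le\tau\}$ along coordinate $i$, increasing the margin by at most $c/\sqrt\ell$. This produces $c/(\tau\sqrt\ell)$ disjoint admissible copies, each with at least a constant fraction of the original probability. So, within the region, $\mathbb P(m_i\le\tau)\le C\tau\sqrt\ell$. In the same way, the events $\{0<\nu^*\le\tau\}$ and $\{0<t-\lambda\le\tau\}$ have probability at most $CN\tau$. A union bound gives the claims on $m_i$, $\nu^*$ and $\|u^*\|^2=N\lambda^2/t^2$.

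By (12) with $\tau=1/\ell$, the smallest singular value of $Z|_H/\sqrt N$ is at least $c(N-b+1)/(\ell N)$. This settles case (N). In case (O), $\hat u^TA_Bp=t\langle s^*,p\rangle/\sqrt N$ controls the component of $p$ orthogonal to $H$, and $Q^TA_Bp$ then controls the rest. ∎

## 4. Resolvent Estimates at the Optimal Active Set

We identify $u\in\mathbb R^N$ with $(0,u)\in\mathbb R^B\times\mathbb R^N$. For $\gamma$ in the grid $\mathcal G:=\{2^{-i}\gamma_0\}\cap[\ell^2/N,\gamma_0]$, define
$$M:=\begin{pmatrix}0&-A_B^T\\A_B&\nu^*I\end{pmatrix},\qquad G=G_\gamma:=(\gamma I+M)^{-1},\qquad Wx:=(x_B,\ A_{B^c}x_{B^c}).$$
Since $\langle Mh,h\rangle\ge0$, we have $\|G\|\le1/\gamma$ and
$$\gamma\|Gf\|^2\le\langle f,Gf\rangle,\qquad\gamma\|G^Tf\|^2\le\langle f,Gf\rangle.\tag{14}$$
With $\Theta:=\mathtt{Diag}(I,-I)$, the matrix $\Theta G$ is symmetric. Moreover, $\Theta$ only changes the signs of $u^*$ and of the columns of $W$. The estimates below therefore hold for $G^T$ as well.

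Let $G_{11},G_{22}$ be the diagonal blocks of $G$, and put $d_1:=\mathrm{tr}\,G_{11}/b$ and $d_2:=\mathrm{tr}\,G_{22}/N$. Let $D$ be the diagonal matrix with entries $d_1$ on $B$ and $d_2$ on $B^c$.

**Proposition 5.** *For each fixed $\eta\in(0,1/4)$ there is $c_\eta\in(0,1)$ such that, w.h.p., the following hold for all $\gamma\in\mathcal G$ and all $|S|\le4k$, where $k=k(\gamma):=\lfloor c_\eta\gamma N/\ell\rfloor$:*

*(a) $c\le d_1,d_2\le C$ and $d_1\le1/\gamma$;*

*(b) $\|W_S^TGW_S-D_{SS}\|\le\eta$ and $\|GW_S\|=\|W_S^TG\|\le C/\sqrt\gamma$;*

*(c) $\|W_S^TGu^*\|\le\eta\sqrt\gamma\,\|Gu^*\|$.*

*The constants $c,C$ do not depend on $\eta$.*

**Proof.** Put $\gamma':=\gamma+\nu^*$. Proposition 3(d) gives $\gamma'\asymp\gamma+\omega$. We have
$$\mathrm{tr}\,G_{11}=\sum_j\frac{\gamma'}{\gamma\gamma'+\varsigma_j^2},\qquad\mathrm{tr}\,G_{22}=\frac{N-b}{\gamma'}+\sum_j\frac{\gamma}{\gamma\gamma'+\varsigma_j^2}.$$
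The terms with $j<C\ell$ contribute $O(\ell/\gamma)=o(N)$. For the others, the denominator is of order $(\gamma+\omega+j/N)^2$, and the reciprocals sum to a quantity of order $N/(\gamma+\omega)$. This proves (a). By (14), $\|G\|_F^2\le CN/\gamma$.

Now condition as in Proposition 2. Let $p_1,p_2$ be the orthonormalization of $s^*,w_B$, and let $V:=\mathbb R^B\cap\{p_1,p_2\}^\perp$. The law of $A_B$ is invariant under right multiplication by orthogonal maps of $V$. We may thus write $G=O^TG^0O$, where $O$ is Haar distributed on $V$, is the identity on $V^\perp$, and is independent of $G^0$.

The determinant weight involves only $Z_B$. Gaussian conditioning therefore gives $Z_{B^c}=Z^0+z_0w_{B^c}^T$, where $Z^0$ is standard Gaussian and independent of $Z_B$. The vector $z_0$ is a combination of $Z_Bw_B$ and $Z^0w_{B^c}$ with bounded coefficients, so $\|z_0\|\le C\sqrt N$ w.h.p. Consequently,
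$$W=W^0+\sum_{l=1}^4p_l\chi_l^T,\qquad W^0x:=(\Pi_Vx_B,\ QZ^0x_{B^c}/\sqrt N).\tag{15}$$
Here $\chi_1=p_1$, $\chi_2=p_2$, $(p_3,\chi_3)=(\hat u,q_{B^c}/\sqrt N)$ and $(p_4,\chi_4)=(Qz_0/\sqrt N,w_{B^c})$. By Proposition 3,
$$\|p_l\|\le C,\qquad|\chi_{l,i}|\le C(|w_i|+N^{-1/2})\le C\sqrt{\ell/N}.$$

Fix a $4k$-sparse unit vector $x$. The two blocks of $OW^0x$ are independent of each other and of $G^0$. The first is uniform on a sphere in $V$, and the second is isotropic Gaussian in $\hat u^\perp$. Write the first as a normalized Gaussian vector and apply the Hanson–Wright inequality, using $\|G\|_F^2\le CN/\gamma$ and $\|G\|\le1/\gamma$. If $c_\eta$ is small, we obtain
$$\big|\langle W^0x,\Theta GW^0x\rangle-d_1\|x_B\|^2+d_2\|x_{B^c}\|^2\big|\le\eta/4$$
with probability at least $1-Ce^{-c\eta^2\gamma N}$. Indeed, removing three directions changes the normalized traces by $O(1/(\gamma N))$, and changes $\|x_B\|^2$ by $O(k\ell/N)$.

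The $1/4$-nets over all supports have at most $e^{Ck\ell}$ points in total. Since $\Theta G$ is symmetric, a union bound proves the first part of (b) for $W^0$, with $\eta/2$. The second part, for $W^0$, follows from (14).

Next, $\|(W-W^0)_S\|\le C\sqrt{k\ell/N}\le C\sqrt{c_\eta\gamma}$. Replacing $W^0$ by $W$ thus changes $W_S^TGW_S$ by $O(\sqrt{c_\eta})$ and $GW_S$ by $O(1/\sqrt\gamma)$. This proves (b).

Finally, $Ou^*=u^*$, so each coordinate of $(W^0)^TGu^*$ is conditionally sub-Gaussian with parameter $C\|Gu^*\|/\sqrt N$. With (15), this gives $\|W^TGu^*\|_\infty\le C\sqrt{\ell/N}\,\|Gu^*\|$ w.h.p., which proves (c). ∎

The next result shows that every direction on which $M$ is nearly singular pushes many small margins toward zero. Put $o_i:=-s_i^*$ on $B$ and $o_i:=\mathtt{sign}(v_i^*)$ on $B^c$. Let $\psi(\tau):=\min\{\max\{\tau,0\},1\}$ and
$$\mathcal E_\gamma:=\{\gamma Gh+\alpha Gu^*\mid\|h\|\le1,\ \|\alpha Gu^*\|\le3\}.$$

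**Proposition 6.** *W.h.p., for every $\gamma\in\mathcal G$ with $\gamma\le c$, there is a set $U$ with $|U|\asymp\gamma N$ and $\max_{i\in U}m_i\le C\gamma$ such that*
$$\frac1{|U|}\sum_{i\in U}\psi\big(\sqrt N\,o_i(W^Te)_i\big)\ge c\qquad\text{for all }e\in\mathcal E_\gamma\text{ with }\|e\|\ge1/2.$$

**Proof.** Let $\Pi$ project onto $V\times\hat u^\perp$, and let $\Pi'$ project onto $\mathbb R^B\times\hat u^\perp$. For $e\in\mathcal E_\gamma$ we have $Me=\gamma(h-e)+\alpha u^*$, so $\|\Pi'Me\|\le5\gamma$. For $p=(p_B,\tau\hat u)$ in the kernel of $\Pi$,
$$\Pi'Mp=(-\tau ts_B^*,\ QZp_B)/\sqrt N.$$
By Proposition 3, this has norm at least $c\|p\|$. Hence $\|e-\Pi e\|\le C(\gamma+\|\Pi e\|)$. For small $\gamma$, the condition $\|e\|\ge1/2$ therefore implies $\|\Pi e\|\ge c$.

Let $j:=\lceil C_2\gamma N\rceil$, with $C_2$ to be chosen. By Proposition 3(b), we can form $U$ from $j$ indices of $B$ and $j$ indices of $B^c$, all with $m_i\le Cj/N$ and $|\beta_{0i}|\le C$. On $U$ we have $\sqrt N|\chi_{l,i}|\le C$.

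Condition as in the previous proof, and also on $G^0$. The set $O\mathcal E_\gamma$ is then fixed, and its Gaussian width is at most $\gamma\|G\|_F+3\le C\sqrt{\gamma N}$. Write $e^0=Oe$. For $i\in U\setminus B$, the number $\sqrt N((W^0)^Te)_i$ is the inner product of $Q^Te^0_u$ with a standard Gaussian vector, independently over $i$.

For $i\in U\cap B$, the $j$ corresponding columns of $O\Pi_V$ form a uniformly rotated matrix $F$ with $F^TF=I+O(j/N)$. Write $F=\Xi(\Xi^T\Xi)^{-1/2}(F^TF)^{1/2}$, where $\Xi$ has independent standard Gaussian columns in $V$. Then, w.h.p.,
$$F^Te^0=\big(I+O(\sqrt{j/N})\big)\,\Xi^Te^0/\sqrt b.$$
Chevet's inequality and Gaussian concentration give $\sup\|\Xi^Te^0\|\le C\sqrt j$. Replacing $F$ by $\Xi/\sqrt b$ thus changes our average by $O(\sqrt{j/N})$.

Treat the four numbers $\langle p_l,e\rangle$ in (15) as free parameters in $[-C,C]$. For fixed parameters and fixed $e^0$, each summand is now $\psi$ of an independent Gaussian variable with bounded mean. On at least one of the two blocks, its variance is of order one. So the expected average is at least some $c_1>0$ that does not depend on $C_2$.

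By symmetrization and contraction, the expected uniform deviation is $O(\sqrt{\gamma N/j})$. By the bounded differences inequality, the deviation exceeds its mean by $c_1/4$ with probability at most $e^{-cj}$. It remains to take $C_2$ large, and then $\gamma$ small. ∎

From now on we work on the events of Propositions 3, 5 and 6. All remaining arguments are deterministic, so they apply to iterates that depend on the data.

## 5. Convergence of the Semismooth Newton Method

For a pair $(\beta,v)$, define
$$(x_i,y_i):=\begin{cases}(v_i-v_i^*,\ \beta_i-\beta_i^*),&i\in B,\\(\beta_i-\beta_i^*,\ v_i-v_i^*),&i\notin B.\end{cases}$$
Thus $x_i=0$ whenever $(\beta_i,v_i)$ lies on the line containing the optimal piece. Put $h:=(\beta_B-\beta_B^*,u-u^*)$ and $\zeta:=z^c-z^*$, with blocks $\zeta_B,\zeta_{B^c},\zeta_u$. Then (7) is equivalent to
$$(\gamma I+M)h+Wx+(\nu-\nu^*)u=\gamma(\zeta_B,\zeta_u),\qquad(u,\nu)\text{ complementary},\tag{16}$$
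together with $y=W^Th+\gamma(\zeta_{B^c}-x_{B^c})$.

By strong monotonicity, (16) determines $h$ as a continuous function of $(x,\zeta)$. Define the *field*
$$\xi(x,\zeta):=W^Th+Dx+\gamma\zeta_{B^c}.$$
The equation for $y$ then reads
$$y_i+d_1x_i=\xi_i\quad(i\in B),\qquad y_i+(d_2+\gamma)x_i=\xi_i\quad(i\notin B).\tag{17}$$
The following lemma says that the field hardly depends on $x$.

**Lemma 7.** *Let $x,x'$ be $k$-sparse with norms at most $\gamma^{3/2}\sqrt N\ell^{-3/2}$, and let $\|\zeta\|,\|\zeta'\|\le\gamma\sqrt N/\ell^2$. Then, with $C$ independent of $\eta$,*
$$\|h-h'\|\le C\big(\|\zeta-\zeta'\|+\|x-x'\|/\sqrt\gamma\big),\qquad\|\xi-\xi'\|_{(2k)}\le C\sqrt\gamma\,\|\zeta-\zeta'\|+3\eta\|x-x'\|.$$

**Proof.** Suppose first that $\|h\|,\|h'\|\le\gamma\sqrt N/\ell$. Then $\|u\|,\|u'\|\ge c\sqrt N$, so (16) gives $|\nu-\nu^*|,|\nu'-\nu^*|\le C\gamma/\ell$. Write $\partial$ for the difference of the unprimed and primed quantities. By (6),
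$$\partial h=Gf-\partial\nu\,G\tilde u,\qquad f:=\gamma(\partial\zeta_B,\partial\zeta_u)-W\partial x-(\tilde\nu-\nu^*)\partial u.$$
Moreover, (6) and (14) give
$$0\le\partial\nu\langle\tilde u,\partial h\rangle\le\partial\nu\langle G^T\tilde u,f\rangle-\gamma(\partial\nu)^2\|G\tilde u\|^2.$$
Let $p:=G\tilde u/\|G\tilde u\|$. Since $G^T\tilde u=-\Theta G\tilde u$, it follows that
$$\partial h=G'f,\qquad G':=G-\vartheta\gamma^{-1}p(\Theta p)^T\quad\text{for some }|\vartheta|\le1.$$

We have $\|Gu^*\|\ge c\sqrt N$ and $\|\tilde u-u^*\|\le\gamma\sqrt N/\ell$. Proposition 5(b),(c) therefore gives $\|W_S^Tp\|\le2\eta\sqrt\gamma$ for $|S|\le4k$. So $\|G'\|\le2/\gamma$, and $G'$ satisfies the bounds of Proposition 5(b) with $2\eta$ in place of $\eta$.

The last term of $f$ contributes $O(\|\partial h\|/\ell)$ to $\partial h$. Absorbing it proves the first inequality. Its contribution to $\|\partial\xi\|_{(2k)}$ is $O(\sqrt\gamma\|\partial h\|/\ell)$, and the second inequality follows.

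To remove the initial supposition, compare $(\tau x,\tau\zeta)$ with $(0,0)$ for $\tau\in[0,1]$. As long as $\|h\|\le\gamma\sqrt N/\ell$, the first inequality improves this to $C\gamma\sqrt N\ell^{-3/2}$. By continuity, the bound holds up to $\tau=1$. ∎

We measure the error of a pattern by $\mu_i(s):=\mathrm{dist}((\beta_i^*,v_i^*),\Gamma_{s_i})$. This is zero if $s_i=s_i^*$, and at least $m_i$ otherwise. Put
$$R=R(\gamma):=\gamma^{3/2}\sqrt N\,\ell^{-7/4}.$$
For $\gamma\ge\ell^{10}/N$, Proposition 3(b) shows that among any $k$ margins, at least half are at least $ck/N$. Since $k^{3/2}/N\asymp\ell^{1/4}R$, for every fixed $C$ we have
$$\|\mu(s)\|_{(2k)}\le CR\quad\Longrightarrow\quad s\text{ and }s^*\text{ differ in at most }k\text{ coordinates}.\tag{18}$$

**Proposition 8.** *Fix $\eta$ small in terms of $K$, and let $\gamma\in\mathcal G$ with $\gamma\ge\ell^{10}/N$. Suppose that either $\gamma=\gamma_0$, or $\|\zeta\|\le\gamma\sqrt N/\ell^2$ and $\|\mu(s^0)\|\le R$. Then the output $(z,s)$ of Algorithm 2 satisfies*
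$$\|z-\bar z\|\le N^{-10},\qquad\|\mu(s)\|\le C\sqrt\gamma\,\|\zeta\|+N^{-10}.$$

**Proof.** First let $\gamma=\gamma_0\ge4\|A\|$. The pattern $s^{j+1}$ reproduces soft thresholding at $u^j$, so
$$\|\beta^{j+1}-\bar\beta\|\le\tfrac14\big(\|u^{j+1}-u^j\|+\|u^j-\bar u\|\big).$$
By (7), $u^{j+1}$ is the projection of $u^c+(Y-A\beta^{j+1})/\gamma$ onto $\mathcal B$. Hence $\|u^{j+1}-\bar u\|\le\frac14\|\beta^{j+1}-\bar\beta\|$. Together these give $\|u^{j+1}-\bar u\|\le\frac2{15}\|u^j-\bar u\|$, and the first claim follows. The pieces selected by $s^J$ contain a point within $C\|u^{J-1}-\bar u\|$ of $(\bar\beta,\bar v)$. Since $\|\bar z-z^*\|\le\|\zeta\|$, the second claim follows as well.

We now treat the other case. The constants below are independent of $\eta$.

*The scalar problem.* Equation (17) describes a line in the $(\beta_i,v_i)$ plane with slope $-\kappa$, where $\kappa=1/d_1$ or $\kappa=d_2+\gamma$. In both cases $\kappa\asymp1$ and $\kappa\ge\gamma$.

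Let $P(\xi_i)$ be the intersection of this line with $\Gamma$, and let $P_\tau(\xi_i)$ be its intersection with the line containing $\Gamma_\tau$. Both maps are $C$-Lipschitz. They agree on the interval $I_\tau:=P^{-1}(\Gamma_\tau)$, and $\mathrm{dist}(0,I_{s_i})\asymp\mu_i(s)$. Therefore
$$\|P_\tau(\xi_i)-P(\xi_i')\|\le C\big(|\xi_i-\xi_i'|+\mathrm{dist}(\xi_i',I_\tau)\big).\tag{19}$$

Let $\xi^j$ be the field at step $j$. The new pattern thresholds $\gamma\beta_i^j+v_i^j$, whereas the piece containing $P(\xi_i^j)$ is found by thresholding $\kappa\beta_i^j+v_i^j$. Since $\kappa\ge\gamma$, these agree, with one possible exception: $s_i^j=\pm1$, $\xi_i^j\in I_{\mp1}$ and $s_i^{j+1}=0$. In that event $I_0$ lies between $\xi_i^j$ and $I_{s_i^j}$. The exception cannot occur at two consecutive steps. Thus, for any number $\xi_i'$,
$$\mathrm{dist}(\xi_i',I_{s_i^{j+1}})\le|\xi_i^j-\xi_i'|+\begin{cases}\mathrm{dist}(\xi_i',I_{s_i^0}),&j=0,\\|\xi_i^{j-1}-\xi_i'|,&j\ge1.\end{cases}\tag{20}$$

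*The patterns stay close to $s^*$.* Suppose $\|\mu(s^j)\|\le C_0R$. By (18), $S:=\{i\mid s_i^j\ne s_i^*\}$ has at most $k$ elements. Send $x\in\mathbb R^S$ to the vector of $x$-coordinates of the points $P_{s_i^j}(\xi_i(x,\zeta))$. By Lemma 7 and (19), for small $\eta$ this is a contraction of a ball of radius $O(R)$ into itself.

Its fixed point solves the Newton equations. By uniqueness it is the Newton iterate $x^j$, and
$$\|\xi^j\|_{(2k)}\le C\sqrt\gamma\,\|\zeta\|+C\eta\|\mu(s^j)\|.$$
Note that $\sqrt\gamma\|\zeta\|\le\ell^{-1/4}R$. Now use (20) with $\xi'=0$, and then (18). For $j=0$ this gives $\|\mu(s^1)\|\le C_0R$, with a suitable $C_0\ge1$. For $j\ge1$ it gives $\|\mu(s^{j+1})\|\le o(R)+C\eta C_0R\le C_0R$. So the bound holds at every step.

*Convergence.* Apply the same construction with $P$ in place of $P_{s_i^j}$, on the closed set of $k$-sparse vectors of norm at most $R$. Sparsity is preserved by (18). The fixed point $\bar x$ describes the proximal point $\bar z$, and its field satisfies $\|\bar\xi\|_{(2k)}\le C\sqrt\gamma\|\zeta\|$.

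Let $E_j:=\|\xi^j-\bar\xi\|_{(2k)}$. The vector $x^j-\bar x$ is $2k$-sparse. So, for $j\ge2$, (19), (20) and Lemma 7 give
$$\|x^j-\bar x\|\le C(E_j+E_{j-1}+E_{j-2}),\qquad E_j\le3\eta\|x^j-\bar x\|.$$
For small $\eta$, this implies $E_j\le e^{-4}\max\{E_{j-1},E_{j-2}\}$. Hence $E_{J-2},E_{J-1},E_J=O(N^{-19})$. Lemma 7 now gives the first claim, and (20) with $\xi'=\bar\xi$ gives the second. ∎

## 6. Complexity of the Proximal Point Algorithm

Proposition 8 allows us to use $\gamma$ once the error per coordinate is at most $\gamma/\ell^2$. The next error bound shows that such a $\gamma$ still makes progress, even when $M$ has singular values far below $\gamma$.

**Proposition 9.** *Let $r\in\mathcal T(z)$, $\Delta:=\|z-z^*\|$ and $\delta:=\Delta/\sqrt N$, and fix a constant $C_1$.*

*(a) If $\ell^8/(4N)\le\delta\le C_1$, then $\|r\|\ge\ell^{-10}\delta\Delta$.*

*(b) On the event of Proposition 4, if $\delta\le2\ell^8/N$, then $\|r\|\ge\ell^{-17}\Delta/N$.*

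**Proof.** We argue by contradiction in both parts. Define $x,y,h$ as in Section 5, using the $v$ and $\nu$ that represent $r$ in (5). Put $E:=\|r\|\Delta$. By (6),
$$\sum_ix_iy_i+\frac{\nu+\nu^*}2\|u-u^*\|^2+\frac{\nu-\nu^*}2\big(\|u\|^2-\|u^*\|^2\big)=\langle r,z-z^*\rangle\le E.\tag{21}$$
All terms are nonnegative, and $x_iy_i\ge m_i|x_i|$.

The second component of (5) gives $|\nu-\nu^*|\le C\delta$. To see this, use $\|u\|=\sqrt N$ if $\nu>\nu^*$, and $\|u^*\|=\sqrt N$ if $\nu<\nu^*$. By (21), $\|(\nu-\nu^*)(u-u^*)\|^2\le C\delta E$. Hence
$$Mh+f=r',\qquad f:=Wx+(\nu-\nu^*)u^*,\qquad\|r'\|\le\|r\|+C\sqrt{\delta E}.\tag{22}$$
We also have $y=W^Th+r_{B^c}$ and $\Delta^2=\|h\|^2+\|x_{B^c}\|^2$.

(a) *First, we show that $x$ is small.* Choose $\gamma_1\in\mathcal G$ with $\gamma_1\asymp\delta/\ell^5$, and let $k_1:=k(\gamma_1)$. Then $\|r'\|\le C\gamma_1\Delta$ and $E\le C\gamma_1^2\sqrt N\Delta$.

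Consider the norm $|f|_G:=\langle f,G_{\gamma_1}f\rangle^{1/2}$. By (22), $h=G_{\gamma_1}(\gamma_1h+r'-f)$. By (21) and (22),
$$\langle f,h\rangle=\langle r',h\rangle-\nu^*\|u-u^*\|^2\ge-C\gamma_1\Delta^2.$$
Using (14), we get $|f|_G^2\le C\sqrt{\gamma_1}\Delta|f|_G+C\gamma_1\Delta^2$. Thus $|f|_G\le C\sqrt{\gamma_1}\Delta$.

Let $S_0$ index the $k_1$ smallest margins. Outside $S_0$ we have $m_i\ge ck_1/N$, so (21) gives $\|x_{S_0^c}\|_1\le CEN/k_1$. Sort these entries by magnitude into blocks of size $k_1$. Let $x^{(0)}$ consist of $x_{S_0}$ and the largest block, and let $x^{(1)},x^{(2)},\dots$ be the remaining blocks. Then
$$\sum_{j\ge1}\|x^{(j)}\|\le\frac{\|x_{S_0^c}\|_1}{\sqrt{k_1}}\le C\ell^{3/2}\sqrt{\gamma_1}\Delta.$$
Proposition 5 and (14) give $|Wx^{(j)}|_G\le C\|x^{(j)}\|$. They also give $|Wx^{(0)}+\alpha u^*|_G^2\ge(c-\eta-\eta^2)\|x^{(0)}\|^2$ for every $\alpha$. Since $\eta$ is small, the triangle inequality yields
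$$\sum_{j\ge0}\|x^{(j)}\|\le C\ell^{3/2}\sqrt{\gamma_1}\Delta\le C\sqrt\delta\,\Delta/\ell.\tag{23}$$

*Second, we contradict Proposition 6.* Choose $\gamma_2\in\mathcal G\cap[c_3\delta/2,c_3\delta]$, where $c_3$ is a small constant. By (22), $h=e+e'$ with
$$e:=G_{\gamma_2}\big(\gamma_2h-(\nu-\nu^*)u^*\big),\qquad e':=G_{\gamma_2}(r'-Wx).$$
Proposition 5 and (23) give $\|e'\|=O(\Delta/\ell)$ and $\|h\|=(1-o(1))\Delta$. So $e/\Delta$ lies in $\mathcal E_{\gamma_2}$ and has norm at least $1/2$.

Let $U$ be the set from Proposition 6. Split it into $O(\ell)$ blocks of size at most $k(\gamma_2)$. Proposition 5(b) and (23) then give
$$\|(y-W^Te)_U\|\le\|W_U^Te'\|+\|r\|=O\big(\sqrt{\delta/\ell}\,\Delta\big).$$
Since $(\beta_i,v_i)\in\Gamma$, we have $o_iy_i\le m_i\le C\gamma_2$ on $U$, unless $i\in B$ and $\beta_i$ has changed sign. In that event $|x_i|=2\lambda$. By (23), there are only $O(\delta^3N/\ell^2)=o(|U|)$ such indices. The Cauchy–Schwarz inequality now yields
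$$\frac1{|U|}\sum_{i\in U}\psi\big(\sqrt N\,o_i(W^Te)_i/\Delta\big)\le Cc_3+o(1),$$
with $C$ independent of $c_3$. For small $c_3$, this contradicts Proposition 6.

(b) Here $E\le\ell^{-17}\Delta^2/N$ and $\Delta\le2\ell^8/\sqrt N$. By (21) and Proposition 4,
$$\|x\|_1\le\ell^2NE\le2\ell^{-7}\Delta/\sqrt N.$$
Take $\gamma\in\mathcal G$ with $\gamma\asymp\ell^{10}/N$. Applying Proposition 5(b) to single columns gives $\|GWx\|\le C\ell^{-12}\Delta$. By (22), the vector $h':=h+GWx$ satisfies
$$Mh'+(\nu-\nu^*)u^*=r'':=r'-\gamma GWx,\qquad\|r''\|\le C\ell^{-2}\Delta/N.$$

In case (O), (21) and $N-\|u^*\|^2\ge c/\ell$ give $\nu\le C\ell E$. Hence $\nu\|u^*\|\le C\ell^{-8}\Delta/N$. Since $\|M^{-1}\|\le C\ell N$, we obtain $\|h'\|\le C\Delta/\ell$.

In case (N), (21) and $\nu^*\ge1/(\ell N)$ give $\|h'_u\|\le C\ell^{-8}\Delta$. Moreover,
$$Q^TA_Bh_B'=Q^T(r_u''-\nu^*h_u').$$
We have $s_{\min}(Q^TA_B)\ge c\omega/\ell$, $\omega\ge1/N$ and $\nu^*\le C\ell\omega$. So again $\|h'\|\le C\Delta/\ell$.

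In both cases $\Delta\le\|h\|+\|x\|=O(\Delta/\ell)$, a contradiction. ∎

We can now prove the main result.

**Theorem 10.** *Let $X$ and $\epsilon$ have independent standard normal entries, and assume (3).*

*(a) With probability $1-O(N^{-10})$, the following holds for every value of $\gamma$ used by Algorithm 1. If the algorithm has not stopped after $\lceil\ell^{25}\rceil$ iterations with this value, then*
$$\|z^c-z^*\|\le\frac{\gamma\sqrt N}{2\ell^2},\qquad|\{i\mid s_i\ne s_i^*\}|\le\frac{\gamma N}{\ell}.$$
*In particular, at most $2\log^9N$ signs are wrong after $O(\log^{27}N)$ Newton steps.*

*(b) With probability $1-O(1/\log N)$, Algorithm 1 returns the exact solution after $O(\log^{56}N)$ Newton steps.*

**Proof.** We have $r:=\gamma(z^c-\bar z)\in\mathcal T(\bar z)$. Monotonicity gives
$$\|\bar z-z^*\|^2+\|r\|^2/\gamma^2\le\|z^c-z^*\|^2.\tag{24}$$
If $\|\bar z-z^*\|\ge\gamma\sqrt N/(4\ell^2)$, Proposition 9(a) gives $\|r\|/\gamma\ge\|\bar z-z^*\|/(4\ell^{12})$. Whenever Proposition 8 applies, the next error $\zeta^+$ therefore satisfies
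$$\|\zeta^+\|\le\max\Big\{\frac{\gamma\sqrt N}{4\ell^2},\ (1-c\ell^{-24})\|\zeta\|\Big\}+N^{-10}.\tag{25}$$

For $\gamma=\gamma_0$, Proposition 8 applies unconditionally, and the initial error is at most $C\sqrt N$. By (25), the error falls below $\gamma_0\sqrt N/(2\ell^2)$ within $O(\ell^{24}\log\ell)$ iterations and stays there.

For each later $\gamma$, (25) preserves the bound $\|\zeta\|\le\gamma\sqrt N/\ell^2$ and halves it within $O(\ell^{24})$ iterations. Under this bound, the output pattern has $\|\mu(s)\|=O(\ell^{-1/4}R(\gamma))\le R(\gamma/2)$. So the hypotheses of Proposition 8 persist, both within a stage and when $\gamma$ is halved. With (18), this proves the two inequalities in (a). The step count follows because there are $O(\ell)$ values of $\gamma$ and $O(\ell)$ Newton steps per iteration.

The last value of $\gamma$ lies in $[\ell^{10}/N,2\ell^{10}/N)$. On the event of Proposition 4, Proposition 9(b) and (24) then give
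$$\|\zeta^+\|\le(1-c\ell^{-54})\|\zeta\|+N^{-10}.$$
After $O(\ell^{55})$ iterations, $\|\zeta\|\le N^{-9}$. By Proposition 8, the next pattern has $\|\mu(s)\|<\min_im_i$. Thus $s=s^*$, and Step 2 returns $z^*$. ∎

The algorithm does not need to know $\sigma$. Suppose only that $\|\beta_0\|\le K\sigma$ in the original scaling, and multiply $Y$ by the power of two that places $\|Y\|$ in $[\sqrt N,2\sqrt N)$. W.h.p. the resulting noise level is one of $O(1)$ deterministic values of order one. The theorem then applies by a union bound.

**Corollary 11.** *Suppose in addition that $n\ge2N$. With probability $1-O(1/\log N)$, the linear program $\min\{\|\beta\|_1\mid X\beta=Y\}$ can be solved exactly by forming and solving $O(\log^{56}N)$ linear systems of order $N$. It can therefore be solved by polynomially many arithmetic operations and comparisons in parallel time $(\log N)^{O(1)}$.*

**Proof.** Take $\lambda=1/5$. W.h.p. $s_{\min}(A^T)\ge\frac14\sqrt{n/N}$, so $\|A^Tu^*\|\le\lambda\sqrt n$ implies $\|u^*\|\le\frac45\sqrt N$. We are thus in case (O), and $\beta^*$ solves the linear program.

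Now replace $\mathcal B$ by $\mathbb R^N$ in (5) and in the algorithm. The zero $z^*$ is unchanged, and Sections 5 and 6 apply with $\nu=0$ throughout. In the first stage, the initial bound $\|u^0-\bar u\|\le C\sqrt N$ follows from the strong convexity of (8) and (9). Every Newton step is now a linear system. Such systems can be solved in parallel time $O(\log^2N)$ (Csanky, 1976). ∎

These linear programs are not well conditioned. By Proposition 3(e), $s_{\min}(A_B)=O(\ell/N)$, so the smallest principal angle between $\mathbb R^B$ and the null space of $A$ is $O(\ell/N)$. The eventual linear rate of Douglas–Rachford splitting for basis pursuit is the cosine of this angle (Demanet and Zhang, 2016). On the instances of Corollary 11, this standard form of ADMM therefore has rate $1-O(\log^2N/N^2)$. Likewise, a method that starts at zero and adds one index per step needs at least $N$ steps.

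## 7. Conclusion

We have shown that a proximal point semismooth Newton algorithm solves the Gaussian square-root Lasso exactly in polylogarithmically many Newton steps, whether or not the solution overfits. The mechanism is that the region in which unit Newton steps converge and the scale at which proximal steps contract shrink together, all the way down to an error per coordinate of nearly $1/N$.

The result has clear limits. Its exponents describe growth with $N$ and do not predict iteration counts at practical sizes. It concerns the $\ell_1$ penalty, isotropic Gaussian designs with $n\asymp N$, and unit steps. We have not proved a corresponding bound for the Armijo line search of PPDNA, or for the sparse group and fused Lasso penalties.
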